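\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\trans}{^{\top}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\bf Worst-case size of tests for the multivariate coefficient of variation without the two-point assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ditzhaus and Smaga proposed Wald-type and permutation tests for multivariate coefficients of variation in factorial designs. Their validity proofs assume that no coordinate is conditionally two-point distributed. We study how far this assumption can be dropped. For fixed dimension $d$ and finite fourth moments, we give lower and upper bounds for the supremum of the limiting type-1 error of the Wald-type test over all null distributions and group proportions. The bounds coincide for one-way layouts, main effects, two-factor interactions and single contrasts. In one-way layouts at any level up to $8\%$, the test stays valid for every number of groups if and only if $d\le4$. For $d\ge5$ its worst-case size tends to one as the number of groups grows. For two groups at the $5\%$ level, it stays valid if and only if $d\le7$. The main tool is a new stochastic inequality for Wald statistics at singular points. For one quadratic form, it replaces the number of variables in a bound of Drton and Xiao by the larger index of inertia, which is optimal. The size results extend to the permutation test when the pooled distribution has a nonzero mean and a nondegenerate influence function. If either condition fails, the size of that test can be arbitrarily close to one.
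\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficient of variation measures spread relative to the mean and does not depend on the unit of measurement. For a random vector in $\R^d$ with mean $\mu\ne0$ and positive definite covariance matrix $\Sigma$, the multivariate coefficient of variation (MCV) of \citet{VN} and the standardized mean are
\[
C=(\mu\trans\Sigma^{-1}\mu)^{-1/2}\qquad\text{and}\qquad B=1/C .
\]
\citet{AH} compared several MCVs under elliptical models, and \citet{PS} gave permutation tests for univariate one-way layouts. \citet{DS} treated general factorial designs without a parametric model, using Wald-type statistics (WTS) and their permutation versions. Other definitions of the MCV are covered in \citet{DS2}.

Besides moments, \citet{DS} need one structural condition, their Assumption~A. It requires that no group has a coordinate whose conditional law, given the other coordinates, is concentrated on at most two points. Its purpose is to keep the asymptotic variances positive. For the permutation test they also require a nonzero pooled mean. A vanishing variance often makes a Wald test conservative rather than invalid. Is Assumption~A therefore needed at all to control the level?

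This question belongs to the theory of Wald tests at singular points; see \citet{Glonek}, \citet{GSD}, \citet{DX}, \citet{PM} and \citet{DRZ}. The closest results concern a restriction that is locally a quadratic form in $N$ variables. \citet{DX} showed that the limit of the Wald statistic is then stochastically at most $\frac14\chi^2_N$, so that the $5\%$ test is conservative for $N\le7$. They also showed that the limit is exactly $\frac14\chi^2_1$ for indefinite forms in two variables. \citet{DRZ} treat several restrictions, again with bounds in terms of the total number of parameters. Bounds of this kind do not settle our question, because they ignore that the coefficients of a contrast have both signs. For two groups they give validity at the $5\%$ level only for $d\le3$.

For fixed dimension and finite fourth moments, we obtain
\begin{enumerate}
\item[(i)] the null limit of the WTS for every contrast matrix, without Assumption~A;
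\item[(ii)] a stochastic bound for such limits that uses the signs. For a quadratic form with $n_+$ positive and $n_-$ negative eigenvalues it is $\frac14\chi^2_{\max(n_+,n_-)}$, and this cannot be improved;
\item[(iii)] the exact supremum of the limiting size for a class of hypotheses that includes all main effects and two-factor interactions, and from it the critical dimensions stated in the abstract;
\item[(iv)] the same conclusions for the permutation test under one condition on the pooled distribution, and examples in which its size is nearly one when that condition fails.
\end{enumerate}
The lower and upper bounds behind (iii) are governed by two different combinatorial quantities. They meet because of the minimax theorem for directed cuts of \citet{LY}. For other hypotheses we prove both bounds but do not show that they meet.

Section~\ref{sec:setup} fixes the model and describes the singular distributions. The limit of the WTS and the stochastic inequality are given in Section~\ref{sec:wald}, and the worst-case size in Section~\ref{sec:size}. Section~\ref{sec:perm} turns to the permutation test. Section~\ref{sec:examples} evaluates the formulas in some designs, and Section~\ref{sec:concl} lists what remains open. The proofs are collected in the appendix.

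\section{The set-up}\label{sec:setup}

We observe independent vectors $X_{ij}\sim P_i$ in $\R^d$, for $i=1,\dots,k$ and $j=1,\dots,n_i$. Each $P_i$ has finite fourth moments, a nonzero mean and a positive definite covariance matrix. Limits are taken as $n=\sum_in_i\to\infty$ with $n_i/n\to\kappa_i\in(0,1)$, while $d$, $k$ and the $P_i$ stay fixed.

All results hold for both parameters, so we write $\gamma$ for either $(C_1,\dots,C_k)\trans$ or $(B_1,\dots,B_k)\trans$. The null hypothesis is
\[
\mathcal H_0:\ H\gamma=0,
\]
where $H\mathbf 1=0$. We denote the row space of $H$ by $\cR\subset\R^k$ and its dimension by $r\ge1$. The WTS of \citet{DS} is
\[
S_n=n\,(H\widehat\gamma)\trans\bigl(H\diag(\widehat\sigma_1^2,\dots,\widehat\sigma_k^2)H\trans\bigr)^+H\widehat\gamma .
\]
Here $\widehat\gamma_i$ is the parameter of the empirical distribution of group $i$. In particular, the covariance estimator has divisor $n_i$, which matters below because terms of order $1/n$ are not negligible. The estimator $\widehat\sigma_i^2$ comes from the delta method. It is $n/n_i$ times the empirical variance of $L_i(X_{ij},X_{ij}X_{ij}\trans)$, where $L_i$ is the derivative of the parameter with respect to the first two moments, evaluated at the empirical moments. We put $S_n=0$ when one of these quantities is undefined. The Wald-type test $\varphi_n$ rejects if $S_n>c_\alpha$, the $(1-\alpha)$-quantile of $\chi^2_r$, where $0<\alpha<1$.

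It helps to regress the constant $1$ on $X$, a device known from portfolio theory \citep{BJ}. For a law $P$ with finite fourth moments and positive definite covariance matrix, let
\[
M=E(XX\trans),\quad \beta=M^{-1}\mu,\quad \varepsilon=1-\beta\trans X,\quad \theta=E(\varepsilon^2),\quad v=\Var(\varepsilon^2).
\]
An index $i$ refers to $P_i$, and a hat to the empirical distribution.

\begin{lemma}\label{lem:reg}
We have $\gamma_i=g(\theta_i)$, where $g(\theta)=\{(1-\theta)/\theta\}^{1/2}$ for $B$ and $g(\theta)=\{\theta/(1-\theta)\}^{1/2}$ for $C$. Moreover, $\widehat\gamma_i=g(\widehat\theta_i)$ and $\widehat\sigma_i^2=(n/n_i)\,g'(\widehat\theta_i)^2\,\widehat v_i$.
\end{lemma}

\begin{definition}
The law $P$ is \emph{singular} if $v=0$, and \emph{regular} otherwise.
\end{definition}

A law with mean zero is singular, since then $\varepsilon=1$. A singular law with nonzero mean lives on the two parallel hyperplanes $\beta\trans x=1\pm\sqrt\theta$. Assumption~A implies that all groups are regular \citep[Lemma~1]{DS}.

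Singular laws exist in every dimension and for every value of the MCV. For $K>1$, let $P^{(K)}$ be the law of $(\xi,Z)$, where $Z\sim N_{d-1}(0,I)$ is independent of $\xi$ and
\begin{equation}\label{eq:example}
P(\xi=1)=\frac K{K+1},\qquad P(\xi=K)=\frac1{K+1}.
\end{equation}
Then $\varepsilon=1-2\xi/(K+1)=\pm(K-1)/(K+1)$ and $B=2\sqrt K/(K-1)$.

\section{Wald-type statistic at singular distributions}\label{sec:wald}

Let $Q_1,\dots,Q_k$ be independent $\chi^2_d$ variables. For a linear subspace $\cL\subset\R^k$, define
\begin{equation}\label{eq:W}
W(\cL)=\max_{a\in\cL}\sum_{i=1}^kQ_i(2a_i-a_i^2)=\sum_{i=1}^kQ_i-\min_{a\in\cL}\sum_{i=1}^kQ_i(1-a_i)^2 .
\end{equation}
For $w\in(0,\infty)^k$ we write $w\cL=\{(w_ia_i)_{i\le k}:a\in\cL\}$. For a set $D$ of groups, the contrasts that involve only these groups form the space
\[
\cR_D=\{h\in\cR:\ h_i=0\text{ for all }i\notin D\},\qquad r_D=\dim\cR_D .
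\]
Chi-square symbols in a sum denote variables that are independent of the other summands, and $\chi^2_0=0$.

\begin{theorem}\label{thm:limit}
Let $D$ be the set of singular groups and $w_i=\theta_i|g'(\theta_i)|/\kappa_i$. Under $\mathcal H_0$,
\[
S_n\overset d\longrightarrow\chi^2_{r-r_D}+\tfrac14W(w\cR_D).
\]
The limit has no atom in $(0,\infty)$.
\end{theorem}

The weights $w$ depend on the design and on the unknown parameters. We bound their effect with two integers:
\begin{align*}
m(\cL)&=\max_{a\in\cL}\#\{i:a_i>0\},\\
\overline m(\cL)&=k-p(\cL),
\end{align*}
where $p(\cL)$ is the largest number of nonzero, entrywise nonnegative vectors in $\cL^\perp$ with pairwise disjoint supports. Every $a\in\cL$ has a nonpositive entry in each of these supports, so $m(\cL)\le\overline m(\cL)$. Neither integer changes when $\cL$ is replaced by $w\cL$.

\begin{theorem}\label{thm:ineq}
For every subspace $\cL\subset\R^k$, every $t\in\R$ and every random variable $Y$ independent of $(Q_1,\dots,Q_k)$,
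\[
P\bigl(Y+\chi^2_{d\,m(\cL)}>t\bigr)\le\sup_{w\in(0,\infty)^k}P\bigl(Y+W(w\cL)>t\bigr)\le P\bigl(Y+\chi^2_{d\,\overline m(\cL)}>t\bigr).
\]
\end{theorem}

Dropping the minimum in \eqref{eq:W} gives the pointwise bound $W\le\sum_iQ_i\sim\chi^2_{dk}$, which is of the type discussed in the introduction. Theorem~\ref{thm:ineq} removes $d\,p(\cL)$ degrees of freedom by a comparison in distribution. Its simplest case applies to any Wald test of one restriction with a quadratic singularity. We write $\lest$ for the usual stochastic order.

\begin{corollary}\label{cor:quad}
Let $f(z)=z\trans Az$, where the symmetric matrix $A\ne0$ has $n_+$ positive and $n_-$ negative eigenvalues. If $Z\sim N(0,\Gamma)$ with $\Gamma$ positive definite, then
\[
\frac{f(Z)^2}{\nabla f(Z)\trans\Gamma\,\nabla f(Z)}\ \lest\ \tfrac14\chi^2_{\max(n_+,n_-)} .
\]
For each $A$, every tail probability of the right-hand side is the supremum over $\Gamma$ of the corresponding tail probability of the left-hand side.
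\end{corollary}

\section{Worst-case size}\label{sec:size}

The \emph{worst-case size} of the Wald-type test is
\[
\alpha^*(H,d)=\sup\ \lim_{n\to\infty}P(S_n>c_\alpha),
\]
where the supremum runs over all proportions $\kappa_i$ and all $P_1,\dots,P_k$ as in Section~\ref{sec:setup} that satisfy $\mathcal H_0$. The test is asymptotically valid without Assumption~A exactly when $\alpha^*(H,d)=\alpha$.

We compute $\alpha^*$ for hypotheses that can be drawn as networks. A \emph{circulation} on a directed multigraph assigns a real number, of either sign, to each arc so that inflow equals outflow at every vertex.

\begin{definition}
The matrix $H$ is \emph{graphic} if $\cR=w\cL$, where $w\in(0,\infty)^k$ and $\cL$ is the space of circulations on a directed multigraph whose arcs are the groups $1,\dots,k$.
\end{definition}

Call a nonzero $h\in\cR$ \emph{elementary} if its support is minimal with respect to inclusion among the nonzero vectors of $\cR$. Let $\ell=\ell(H)$ be the largest number of positive entries of an elementary vector. For graphic $H$, the elementary vectors correspond to the cycles of the underlying undirected graph. The following hypotheses are graphic.
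\begin{itemize}
\item \emph{A single contrast $h$.} Arrange the groups with $h_i\ne0$ in one cycle and orient them by the sign of $h_i$. The other groups are isolated arcs. Here $\ell$ is the larger of the numbers of positive and of negative coefficients.
\item \emph{The main effect of a factor with $a$ levels in a crossed design.} Join two vertices by $a$ parallel directed paths, each made of the $k/a$ cells of one level. Here $\ell=k/a$. The one-way layout has $\ell=1$.
\item \emph{The interaction of two factors with $a$ and $b$ levels in a crossed design.} Take one vertex for each level. Join each level of the first factor to each level of the second by a directed path made of their $k/(ab)$ common cells. Here $\ell=k/\max(a,b)$.
\end{itemize}

\begin{theorem}\label{thm:size}
Put $\pi(s,m)=P(\chi^2_{r-s}+\frac14\chi^2_{dm}>c_\alpha)$. For every contrast matrix $H$,
\[
\max_{D\subset\{1,\dots,k\}}\pi\bigl(r_D,m(\cR_D)\bigr)\le\alpha^*(H,d)\le\max_{D\subset\{1,\dots,k\}}\pi\bigl(r_D,\overline m(\cR_D)\bigr).
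\]
If $H$ is graphic, then both inequalities are equalities.
\end{theorem}

For a single contrast this gives
\begin{equation}\label{eq:single}
\alpha^*(H,d)=\max\bigl\{\alpha,\ P(\chi^2_{d\ell}>4c_\alpha)\bigr\}.
\end{equation}
For a main effect, a set $D$ that contains exactly $j+1$ complete levels has $r_D=j$ and $m(\cR_D)=j\ell$. Hence
\begin{equation}\label{eq:main}
\alpha^*(H,d)=\max_{0\le j\le a-1}P\bigl(\chi^2_{a-1-j}+\tfrac14\chi^2_{jd\ell}>c_\alpha\bigr).
\end{equation}
In \eqref{eq:main}, each singular degree of freedom replaces a $\chi^2_1$ variable by one with mean $d\ell/4$. This suggests that $d\ell=4$ is critical, which the next theorem confirms.

\begin{theorem}\label{thm:critical}
Let $\alpha\le0.08$.
\begin{enumerate}
\item[(i)] If $H$ is graphic and $d\ell\le4$, then $\alpha^*(H,d)=\alpha$.
\item[(ii)] There is an $r_0$, depending only on $\alpha$, such that $\alpha^*(H,d)>\alpha$ for every contrast matrix with $d\ell\ge5$ and $r\ge r_0$.
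\item[(iii)] For main effects with $d\ell\ge5$, including one-way layouts with $d\ge5$, we have $\alpha^*(H,d)\to1$ as the number $a$ of levels tends to infinity.
\end{enumerate}
\end{theorem}

\section{Permutation method}\label{sec:perm}

Let $S_n^\pi$ be the WTS computed after a uniformly random reassignment of the observations to groups of sizes $n_1,\dots,n_k$. Let $q_n^\pi$ be its conditional $(1-\alpha)$-quantile given the data. The permutation test $\varphi_n^\pi$ rejects if $S_n>q_n^\pi$. As usual for studentized permutation tests \citep{CR}, the quantile is governed by the pooled law $\overline P=\sum_i\kappa_iP_i$.

\begin{theorem}\label{thm:perm}
If $\overline P$ is regular, then $E|\varphi_n^\pi-\varphi_n|\to0$ under $\mathcal H_0$. The supremum of $\lim_nE(\varphi_n^\pi)$ over all null distributions and proportions with regular $\overline P$ equals $\alpha^*(H,d)$.
\end{theorem}

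Permuting thus does not remove the size distortion. A singular pooled law causes a further failure, which occurs already for two univariate groups.

\begin{theorem}\label{thm:pooled}
Let $k=2$, $d=1$ and $\eta>0$. In each of the following classes there are regular laws $P_1,P_2$ with $C_1=C_2$, and a sequence of sample sizes, such that $E(\varphi_n)\to\alpha$ and $\liminf_nE(\varphi_n^\pi)>1-\eta$:
\begin{enumerate}
\item[(i)] normal laws, with pooled mean zero;
\item[(ii)] laws on two common positive values.
\end{enumerate}
\end{theorem}

By (i), the condition on the pooled mean in Theorem~4 of \citet{DS} cannot be deleted. By (ii), Assumption~A in that theorem cannot be weakened to positivity of the asymptotic variances of the groups.

\section{Illustrative examples}\label{sec:examples}

Throughout this section $\alpha=5\%$. All numbers are evaluations of the formulas above, not simulations. For a single contrast, $4c_\alpha=15.37$ lies between the $95\%$ quantiles of $\chi^2_7$ and $\chi^2_8$, which are $14.07$ and $15.51$. By \eqref{eq:single}, the test is valid without Assumption~A if and only if $d\ell\le7$. Table~\ref{tab} shows how fast the size grows beyond this point.

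\begin{table}[ht]
\centering
\caption{Worst-case size (in \%) of the $5\%$ test of a single contrast}\label{tab}
\begin{tabular}{c|cccccc}
\hline
$d\ell$&$\le7$&8&10&12&16&20\\
$\alpha^*$&5.0&5.2&11.9&22.2&49.8&75.5\\
\hline
\end{tabular}
\end{table}

\textit{Standard designs.} For $d=10$, the worst-case size is $11.9\%$ with two groups. With four groups it is at least $P(\chi^2_{30}>31.26)\approx40\%$. For the two-level factor of a $2\times4$ layout, it is $5\%$ when $d=1$ and $75.5\%$ when $d=5$.

\textit{Balanced designs.} The proof of the lower bound uses very unequal proportions, but the test can also fail under balance. Consider the two-level factor of a balanced $2\times b$ layout and the parameter $B$. Use laws \eqref{eq:example} with standardized means $\epsilon,\dots,\epsilon,b-(b-1)\epsilon$ on the first level and $1,\dots,1$ on the second. Then $\mathcal H_0$ holds, and $w_i$ is proportional to $(1+B_i^2)/B_i$. As $\epsilon\to0$, the limit in Theorem~\ref{thm:limit} tends to $\frac14\chi^2_{d(b-1)}$. For $b=d=4$, the size approaches $22.2\%$.

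\textit{Nearly singular distributions.} Mix each law \eqref{eq:example}, with weight $n^{-2}$, with the normal law that has the same first two moments. The mixture satisfies Assumption~A and has the same MCV. The law of the whole sample changes by at most $1/n$ in total variation. The same size distortions therefore occur along sequences of null distributions that satisfy Assumption~A.

\section{Conclusions}\label{sec:concl}

Whether the two-point assumption is needed depends on the dimension and on the hypothesis. For graphic hypotheses, Theorem~\ref{thm:size} gives the exact price of dropping it. At levels up to $8\%$ there is no price if $d\ell\le4$, and the constant $4$ is best possible. The same holds for the permutation test as long as the pooled law is regular. If a conservative test is acceptable, one can add $n^{-1/2}$ to each $\widehat\sigma_i^2$. The null limit of the WTS is then $\chi^2_{r-r_D}$ for every $H$ and $d$, as shown at the end of Section~\ref{app:limit}.

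Two questions remain. First, we do not know whether $\overline m$ can always be replaced by $m$ in Theorem~\ref{thm:ineq}. This would make Theorem~\ref{thm:size} exact for all hypotheses, including interactions of three or more factors. Second, $\alpha^*$ is a supremum of pointwise limits. It bounds the uniform asymptotic size from below, and we have not determined the latter.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:reg}}

Since $M=\Sigma+\mu\mu\trans$, the Sherman--Morrison formula gives $\theta=1-\mu\trans M^{-1}\mu=1/(1+B^2)$. This proves $\gamma_i=g(\theta_i)$, and likewise for the empirical distribution. The derivative of $(\mu,M)\mapsto1-\mu\trans M^{-1}\mu$ in the direction $(x,xx\trans)$ is
\[
-2\beta\trans x+(\beta\trans x)^2=(1-\beta\trans x)^2-1 .
\]
By the chain rule, $L_i(X_{ij},X_{ij}X_{ij}\trans)=g'(\widehat\theta_i)(\widehat\varepsilon_{ij}^{\,2}-1)$. Its empirical variance is $g'(\widehat\theta_i)^2\widehat v_i$. \qed

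\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\textit{One group.} Put $\delta_i=\widehat\beta_i-\beta_i=\widehat M_i^{-1}n_i^{-1}\sum_jX_{ij}\varepsilon_{ij}$. Since $E(X\varepsilon)=0$, we have $\delta_i=O_P(n^{-1/2})$. The fitted residuals are $\widehat\varepsilon_{ij}=\varepsilon_{ij}-\delta_i\trans X_{ij}$, and the normal equations give
\begin{equation}\label{eq:pyth}
\widehat\theta_i=\frac1{n_i}\sum_j\varepsilon_{ij}^2-\delta_i\trans\widehat M_i\delta_i .
\end{equation}
Define $s_i=\widehat\sigma_i/\sqrt n$ and $t_i=(\widehat\gamma_i-\gamma_i)/s_i$.

Let $i\notin D$. By \eqref{eq:pyth}, $\sqrt{n_i}(\widehat\theta_i-\theta_i)\to N(0,v_i)$ in distribution. Also $\widehat v_i\to v_i>0$ in probability. Hence $t_i$ is asymptotically standard normal, and $\sqrt n\,s_i$ tends in probability to a constant $\sigma_i>0$.

Let $i\in D$. Then $\varepsilon_{ij}^2=\theta_i$ almost surely, so $X_{ij}\varepsilon_{ij}$ has covariance matrix $\theta_iM_i$. By the central limit theorem and \eqref{eq:pyth},
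\[
Q_{ni}:=n_i\delta_i\trans\widehat M_i\delta_i/\theta_i\overset d\longrightarrow\chi^2_d,\qquad\widehat\theta_i-\theta_i=-\theta_iQ_{ni}/n_i .
\]
Furthermore,
\[
\widehat\varepsilon_{ij}^{\,2}-\widehat\theta_i=-2\varepsilon_{ij}\delta_i\trans X_{ij}+\bigl\{(\delta_i\trans X_{ij})^2-\delta_i\trans\widehat M_i\delta_i\bigr\}.
\]
The first term has empirical mean square exactly $4\theta_i^2Q_{ni}/n_i$. The second has empirical mean square $O_P(n^{-2})$, because fourth moments are finite. So $n_i\widehat v_i=4\theta_i^2Q_{ni}+o_P(1)$, and Lemma~\ref{lem:reg} yields
\[
ns_i=2w_iQ_{ni}^{1/2}+o_P(1),\qquad t_i=-\tfrac12\operatorname{sign}(g')\,Q_{ni}^{1/2}+o_P(1).
\]
The sign is the same for all singular groups.

\textit{All groups.} With probability tending to one, every $s_i$ is positive. Under $\mathcal H_0$ we have $H\widehat\gamma=H\diag(s)t$. Thus $S_n$ is the squared length of the orthogonal projection of $t$ onto $\diag(s)\cR$.

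Choose a basis $h^1,\dots,h^r$ of $\cR$ whose first $r_D$ members span $\cR_D$. The restrictions of the other members to the complement of $D$ are linearly independent. As the groups are independent, the following limits hold in distribution, jointly with those of the $t_i$:
\begin{align*}
n\diag(s)h^l&\longrightarrow\bigl(2w_iQ_i^{1/2}h_i^l\bigr)_{i\le k}&&(l\le r_D),\\
\sqrt n\diag(s)h^l&\longrightarrow\bigl(\sigma_ih_i^l\bigr)_{i\le k}&&(l>r_D),
\end{align*}
where $\sigma_i=0$ for $i\in D$. The $r$ limit vectors are almost surely linearly independent, so the continuous mapping theorem applies to the projection. The first $r_D$ of them are supported on $D$ and the others on its complement. The limiting projection therefore splits into two independent parts.

Off $D$, a standard normal vector is projected onto a fixed space of dimension $r-r_D$. This gives $\chi^2_{r-r_D}$. On $D$, the vector $\pm\frac12(Q_i^{1/2})_i$ is projected onto $\{(Q_i^{1/2}a_i)_i:a\in w\cR_D\}$. By \eqref{eq:W}, the squared length is $\frac14W(w\cR_D)$.

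The limit is a function of a standard normal vector that is positively homogeneous of degree two. It is thus the product of a chi-square variable and an independent nonnegative factor, and has no atom in $(0,\infty)$. \qed

\medskip
If $n^{-1/2}$ is added to each $\widehat\sigma_i^2$, the limits for $i\notin D$ are unchanged. For $i\in D$ we get $n^{3/4}s_i\to1$ and $t_i\to0$ in probability. The same argument, with $n^{3/4}$ in place of $n$ for $l\le r_D$, gives the limit $\chi^2_{r-r_D}$.

\subsection{Proof of Theorem \ref{thm:ineq} and Corollary \ref{cor:quad}}

The upper bound rests on the following lemma. For $d=1$ it holds with equality, which is closely related to the stability of the L\'evy law and to the bivariate result of \citet{DX}.

\begin{lemma}\label{lem:merge}
Let $U,V$ be independent $\chi^2_d$ variables with $d\ge1$, and let $a,b\ge0$. Conditionally on $U+V$,
\[
\frac{a^2}U+\frac{b^2}V\ \lest\ \frac{(a+b)^2}U .
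\]
\end{lemma}

\begin{proof}
The ratio $U/(U+V)$ is $\mathrm{Beta}(d/2,d/2)$ and independent of $U+V$. By homogeneity we may therefore assume $a+b=1$ and
\[
U=(1-\cos\psi)/2,\qquad V=(1+\cos\psi)/2,
\]
where $\psi$ has density proportional to $\sin^{d-1}\psi$ on $(0,\pi)$. With $\rho=b-a\in[-1,1]$,
\[
\frac{a^2}U+\frac{b^2}V=1+\frac{(U-a)^2}{UV}=1+\frac{(\rho-\cos\psi)^2}{\sin^2\psi}.
\]
Fix $\phi\in(0,\pi/2)$. The last expression is at most $1+\tan^2\phi$ if and only if
\[
\cos(\psi+\phi)\le\rho\cos\phi\le\cos(\psi-\phi).
\]
Let $\omega=\arccos(\rho\cos\phi)\in[\phi,\pi-\phi]$. Since $0<\psi+\phi<2\pi-\omega$, the first inequality means $\psi+\phi\ge\omega$. Since $-\omega<\psi-\phi<\pi$, the second means $\psi-\phi\le\omega$. The event is therefore
\[
\psi\in[\omega-\phi,\omega+\phi]\subset[0,\pi].
\]
The length of this interval does not depend on $\rho$. The density of $\psi$ is symmetric about $\pi/2$ and nondecreasing on $(0,\pi/2)$. Among subintervals of $[0,\pi]$ of a given length, one that touches an endpoint thus has the smallest probability. Such an interval arises for $\rho=-1$, that is, for $(a,b)=(1,0)$.
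\end{proof}

\textit{Upper bound.} Since $\overline m(w\cL)=\overline m(\cL)$, it suffices to prove $W(\cL)\lest\chi^2_{d\,\overline m(\cL)}$. Let $p=p(\cL)$. Choose nonnegative vectors $u^1,\dots,u^p\in\cL^\perp$ with disjoint supports $J_1,\dots,J_p$, each with coordinate sum one. For $a\in\cL$ we have $\sum_iu_i^l(1-a_i)=1$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in J_l}Q_i(1-a_i)^2\ge\Bigl(\sum_{i\in J_l}(u_i^l)^2/Q_i\Bigr)^{-1}.
\]
Inserting this into \eqref{eq:W} gives
\begin{equation}\label{eq:blocks}
W(\cL)\le\sum_{i\notin J_1\cup\dots\cup J_p}Q_i+\sum_{l=1}^pT_l,\qquad T_l=\sum_{i\in J_l}Q_i-\Bigl(\sum_{i\in J_l}(u_i^l)^2/Q_i\Bigr)^{-1}.
\end{equation}

Take two indices $i,j\in J_l$, and condition on $Q_i+Q_j$ and on all the other $Q$'s. The first sum in $T_l$ is then fixed, and $T_l$ is increasing in the second sum. By Lemma~\ref{lem:merge}, replacing $(u_i^l,u_j^l)$ by $(u_i^l+u_j^l,0)$ can only increase $T_l$ stochastically. After $|J_l|-1$ such steps, $u^l$ has become a coordinate vector and $T_l$ a sum of $|J_l|-1$ of the $Q$'s. Hence $T_l\lest\chi^2_{d(|J_l|-1)}$. The summands in \eqref{eq:blocks} are independent, so $W(\cL)\lest\chi^2_{d(k-p)}$.

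\textit{Lower bound.} Take $a\in\cL$ for which $I=\{i:a_i>0\}$ has $m(\cL)$ elements. Put $w_i=1/a_i$ for $i\in I$ and $w_i=\epsilon$ otherwise. As $\epsilon\to0$, the vector $(w_ia_i)_i\in w\cL$ tends to the indicator of $I$. By \eqref{eq:W}, $\liminf_{\epsilon\to0}W(w\cL)\ge\sum_{i\in I}Q_i$. Fatou's lemma completes the proof of the theorem. \qed

\medskip
\textit{The corollary.} Let $\lambda$ be the vector of eigenvalues of $\Gamma^{1/2}A\Gamma^{1/2}$, and take $d=1$. The ratio in the corollary has the law of
\[
\frac{(\sum_i\lambda_iQ_i)^2}{4\sum_i\lambda_i^2Q_i}=\tfrac14W(\R\lambda).
\]
By Sylvester's law of inertia, $\lambda$ has $n_+$ positive and $n_-$ negative entries. Each zero entry supports a nonnegative vector orthogonal to $\lambda$, and so does each pair of entries with opposite signs. Using all zeros and $\min(n_+,n_-)$ disjoint pairs shows that $\overline m(\R\lambda)\le\max(n_+,n_-)=m(\R\lambda)$. Matrices $\Gamma$ that are diagonal in an eigenbasis of $A$ rescale its eigenvalues by arbitrary positive weights. Both claims now follow from Theorem~\ref{thm:ineq}. \qed

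\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

The upper bound follows from Theorems~\ref{thm:limit} and~\ref{thm:ineq}, with $Y=4\chi^2_{r-r_D}$.

For the lower bound, fix $D$. Let $P_i=P^{(2)}$ for $i\in D$. For $i\notin D$, let $P_i$ be the normal law with the same first two moments, which is regular. All $\gamma_i$ are equal, so $\mathcal H_0$ holds. The weights $w_i$ are proportional to $1/\kappa_i$, so every $w\in(0,\infty)^k$ occurs up to a common factor. The lower bound of Theorem~\ref{thm:ineq} gives $\alpha^*\ge\pi(r_D,m(\cR_D))$.

Now let $H$ be graphic. We show that $\overline m(\cR_D)\le m(\cR_D)$ for every $D$. After rescaling the coordinates, $\cR_D$ is the space of circulations on the subgraph $G$ with arc set $D$. A \emph{directed cut} is the set of all arcs leaving a vertex set that no arc enters, provided that this set of arcs is nonempty. The theorem of \citet{LY} states that in a finite directed multigraph, the largest number of pairwise disjoint directed cuts equals the smallest size of an arc set that meets every directed cut. Let $J$ be such a smallest set for $G$.

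The indicator of a directed cut is orthogonal to every circulation. The coordinate vectors of the groups outside $D$ are also orthogonal to $\cR_D$. Thus $p(\cR_D)\ge|J|+k-|D|$, that is,
\[
\overline m(\cR_D)\le|D|-|J| .
\]

Next add to $G$ a reversed copy of each arc in $J$. We claim that every arc $(x,y)$ of $G$ then lies on a directed cycle. Otherwise, consider the set of vertices from which $x$ can be reached in the enlarged graph. It does not contain $y$, and no arc enters it. It therefore defines a directed cut of $G$. This cut contains an arc of $J$, whose reversed copy enters the set, a contradiction.

Choose one such cycle for each arc of $G$ and add up their indicators. On each arc of $J$, subtract the flow on its reversed copy. The result is a circulation on $G$ that is positive on $D\setminus J$. Hence $m(\cR_D)\ge|D|-|J|$. \qed

\subsection{Proof of Theorem \ref{thm:critical}}

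We need a tail comparison that is valid close to the mean. The reduction to a bound on a mode follows the method of \citet{SB}.

\begin{lemma}\label{lem:tail}
For integers $1\le j\le r$ and all $c\ge r+2$, we have $P(\chi^2_{r-j}+\frac14\chi^2_{4j}>c)\le P(\chi^2_r>c)$.
\end{lemma}

\begin{proof}
For $\lambda\in[1/4,1]$, let $Y_\lambda=\chi^2_{r-j}+\lambda\chi^2_{j/\lambda}$, where non-integer degrees of freedom refer to gamma laws. Let $F_\lambda$ be its distribution function. Its Laplace transform $\Lambda_\lambda(s)=(1+2s)^{-(r-j)/2}(1+2\lambda s)^{-j/(2\lambda)}$ satisfies
\[
\frac{\partial}{\partial\lambda}\log\Lambda_\lambda(s)=\frac j{2\lambda^2}\Bigl\{\log(1+2\lambda s)-\frac{2\lambda s}{1+2\lambda s}\Bigr\}=\frac{2j}{\lambda^2}\int_0^\lambda\frac{us^2}{(1+2us)^2}\,du .
\]
Let $f_{\lambda,u}$ be the density of $Y_\lambda+u\chi^2_4$. The degrees of freedom add up to at least five, so this density is continuously differentiable on $\R$. The Laplace transforms of the functions $F_\lambda$ and $f_{\lambda,u}'$ are $\Lambda_\lambda(s)/s$ and $s\Lambda_\lambda(s)(1+2us)^{-2}$. By uniqueness of Laplace transforms, for almost every $c>0$,
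\begin{equation}\label{eq:path}
F_1(c)-F_{1/4}(c)=\int_{1/4}^1\frac{2j}{\lambda^2}\int_0^\lambda u\,f_{\lambda,u}'(c)\,du\,d\lambda .
\end{equation}
Fubini's theorem applies because $u\int|f_{\lambda,u}'|$ is at most the total variation of the $\chi^2_4$ density.

Fix $0<u\le\lambda$ and write $f=f_{\lambda,u}$. This is the density of a sum $\sum_l\lambda_l\chi^2_{\nu_l}$ with all $\lambda_l\ge u$ and with mean $\sum_l\nu_l\lambda_l=r+4u$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal \citep{Yamazato}. Let $x_0$ be a mode, and let $f_l$ be the convolution of $f$ with the law of $\lambda_l\chi^2_2$. Comparing Laplace transforms gives
\[
xf(x)=\sum_l\nu_l\lambda_lf_l(x),\qquad 2\lambda_lf_l'=f-f_l .
\]
Differentiating the first identity at $x_0$ yields $2f(x_0)=\sum_l\nu_l\{f(x_0)-f_l(x_0)\}$. Each term is nonnegative because $x_0$ maximizes $f$. Therefore
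\[
(r+4u-x_0)f(x_0)=\sum_l\nu_l\lambda_l\{f(x_0)-f_l(x_0)\}\ge2uf(x_0).
\]
So $x_0\le r+2u\le r+2$, and $f'\le0$ on $[r+2,\infty)$. By \eqref{eq:path} and continuity, $F_1\le F_{1/4}$ on this half-line.
\end{proof}

\textit{Part (i).} We first check that $c_\alpha\ge r+2$. Let $f$ be the $\chi^2_{r+2}$ density, which decreases on $[r,\infty)$. From $P(\chi^2_{r+2}>x)=P(\chi^2_r>x)+2f(x)$ we get
\[
P(\chi^2_{r+2}>r+4)=P(\chi^2_r>r+2)+2f(r+2)-\int_{r+2}^{r+4}f(x)\,dx\ge P(\chi^2_r>r+2).
\]
Since $P(\chi^2_1>3)>0.083$ and $P(\chi^2_2>4)=e^{-2}$, it follows that $P(\chi^2_r>r+2)>\alpha$ for every $r$.

The space $\cR_D$ is spanned by its elementary vectors, which are also elementary in $\cR$. Every member of $\cR_D$ is thus a sum of at most $r_D$ elementary vectors. An entry of the sum can be positive only if it is positive in some summand. Hence $d\,m(\cR_D)\le d\ell\,r_D\le4r_D$. Lemma~\ref{lem:tail} gives $\pi(r_D,m(\cR_D))\le\alpha$ when $r_D\ge1$, and there is equality when $r_D=0$. Theorem~\ref{thm:size} proves the claim.

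\textit{Part (ii).} Let $D$ be the support of an elementary vector with $\ell$ positive entries. Then $r_D=1$, and Theorem~\ref{thm:size} gives $\alpha^*\ge P(\chi^2_{r-1}+\frac14\chi^2_5>c_\alpha)$. Now let $f$ be the $\chi^2_{r-1}$ density and let $r\to\infty$. By Fourier inversion,
\[
\sup|f'|\le\int_\R|t|(1+4t^2)^{-(r-1)/4}\,dt=O(1/r).
\]
By the local central limit theorem, $\sqrt r\,f(c_\alpha)$ has a positive limit. For a fixed independent $Y$ with finite variance, Taylor's formula gives
\[
P(\chi^2_{r-1}+Y>c_\alpha)=P(\chi^2_{r-1}>c_\alpha)+f(c_\alpha)E(Y)+O(1/r).
\]
Apply this to $Y=\frac14\chi^2_5$ and to $Y=\chi^2_1$, and subtract. We obtain $\alpha^*-\alpha\ge\frac14f(c_\alpha)+O(1/r)$. The right-hand side depends only on $r$ and $\alpha$, and it is positive for large $r$.

\textit{Part (iii).} Taking $j=r=a-1$ in \eqref{eq:main} gives $\alpha^*\ge P(\frac14\chi^2_{5r}>c_\alpha)$. This tends to one by the law of large numbers, since $c_\alpha/r\to1$. \qed

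\subsection{Proof of Theorem \ref{thm:perm}}

The law $\overline P$ has a positive definite covariance matrix. Its mean is nonzero because it is regular. Let $\overline\theta\in(0,1)$ and $\overline v>0$ be its parameters, and let $\Gamma$ be the covariance matrix of $(X,XX\trans)$ under $\overline P$.

We use the permutation central limit theorem from the proof of Theorem~4 of \citet{DS}, which needs only finite fourth moments. Centre the $k$ permuted group means of $(X,XX\trans)$ at the pooled sample mean and multiply them by $\sqrt n$. Given the data, almost surely, they converge jointly to a centred normal law with covariance matrix $\{\diag(1/\kappa_i)-\mathbf1\mathbf1\trans\}\otimes\Gamma$. In addition, the permuted empirical moments up to order four converge in probability to those of $\overline P$. This follows by truncation and Chebyshev's inequality for sampling without replacement.

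Put $\tau^2=g'(\overline\theta)^2\overline v>0$. By the delta method and $H\mathbf1=0$, the conditional law of $\sqrt nH\widehat\gamma^\pi$ tends to $N(0,\tau^2H\diag(1/\kappa_i)H\trans)$. The permuted variance estimators tend to $\tau^2/\kappa_i$. So the conditional law of $S_n^\pi$ tends to $\chi^2_r$, and $q_n^\pi\to c_\alpha$, both in probability. The limit of $S_n$ has no atom at $c_\alpha$, which proves the first claim.

For the second claim, use the laws of Section~\ref{app:size}, but multiply the observations of the first group by $2$. This changes neither $\gamma$ nor $S_n$. The pooled law has a nonzero mean. Its support contains the three hyperplanes $x_1=1$, $x_1=2$ and $x_1=4$, so it is regular. The same device applies to any null configuration, as we now show.

Multiply the first group by $t>0$, and denote the resulting pooled law by $\overline P_t$. Its mean vanishes for at most one $t$. Suppose that $\overline P_t$ is singular along a sequence $t\to0$, with parameters $\beta_t$ and $\theta_t$. The second moment matrix of $\overline P_t$ has a positive definite limit, since $k\ge2$. So $\beta_t$ stays bounded. Choose $d+1$ affinely independent points $x$ in the support of $P_1$. For small $t$ in the sequence, each $1-t\beta_t\trans x$ is positive and therefore equal to $\sqrt{\theta_t}$. This forces $\beta_t=0$, so the mean of $\overline P_t$ vanishes for infinitely many $t$, a contradiction. Thus $\overline P_t$ is regular for all small $t$. Restricting to regular pooled laws therefore does not change the supremum that defines $\alpha^*$. \qed

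\subsection{Proof of Theorem \ref{thm:pooled}}

In both examples the groups are regular, so $S_n\to\chi^2_1$ in distribution. We will show that, under the joint law of the data and the permutation,
\begin{equation}\label{eq:small}
S_n^\pi\le Y_n+o_P(1),\qquad Y_n\ge0,\qquad\limsup_nE(Y_n)\le\zeta,
\end{equation}
where $\zeta$ can be made arbitrarily small. This suffices. Indeed, $q_n^\pi>\delta$ implies $P(S_n^\pi>\delta\mid\text{data})>\alpha$. Two applications of Markov's inequality give
\[
\liminf_nE(\varphi_n^\pi)\ge P(\chi^2_1>\delta)-\frac{\zeta}{\alpha\delta}.
\]
Choose first $\delta$ and then $\zeta$ small.

\textit{Part (i).} Let $P_1=N(\mu,1)$, $P_2=N(-\mu,1)$ and $n_1=n_2=n/2$. Hats now refer to the permuted samples. For $d=1$,
\[
V_i:=\frac{n_i}n\widehat\sigma_{i,B}^2=1-\widehat b_i\widehat m_{i3}+\widehat b_i^2(\widehat m_{i4}-1)/4,\qquad\widehat\sigma_{i,C}^2=\widehat\sigma_{i,B}^2/\widehat B_i^4 ,
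\]
where $\widehat b_i$ is the sample mean divided by the standard deviation, and $\widehat m_{i3},\widehat m_{i4}$ are the sample skewness and kurtosis. The permuted means are $O_P(n^{-1/2})$, the permuted variances tend to $1+\mu^2$, and the permuted fourth moments are $O_P(1)$. Hence $V_i\to1$ in probability. The inequality between arithmetic and geometric means gives, for both parameters,
\[
S_n^\pi\le\frac{n(\widehat B_1-\widehat B_2)^2}{4\sqrt{V_1V_2}}=\frac{n(|\widehat\mu_1|-|\widehat\mu_2|)^2}{4(1+\mu^2)}+o_P(1)\le\frac{n\overline X^2}{1+\mu^2}+o_P(1),
\]
where $\overline X=(\widehat\mu_1+\widehat\mu_2)/2\sim N(0,1/n)$ is the pooled sample mean. So \eqref{eq:small} holds with $\zeta=1/(1+\mu^2)$, which is small for large $\mu$.

\textit{Part (ii).} Let $0<\epsilon<1$ and $K=1+\epsilon$. The law with masses $p$ at $1$ and $1-p$ at $K$ has
\[
B=\frac{\sqrt y+K/\sqrt y}{K-1},\qquad y=\frac p{1-p}.
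\]
Write $G(p)$ for its parameter $B$ or $C$. The only critical point of $G$ is $p_*=K/(K+1)$, and $G''(p_*)\ne0$. Let $p_1$ and $p_2$ correspond to $y=K\epsilon$ and $y=K/\epsilon$. These two laws are regular and have the same coefficient of variation. Choose the proportions so that $\kappa_1p_1+\kappa_2p_2=p_*$, and let $n_1=\lfloor\kappa_1n\rfloor$.

Let $\widehat p_i$ be the frequency of the value $1$ in permuted group $i$, and let $\widehat p$ be the pooled frequency. Then $x_i=\sqrt n(\widehat p_i-p_*)$ is $O_P(1)$. The moments are affine in $p$, so $\widehat\sigma_i^2=(n/n_i)G'(\widehat p_i)^2\widehat p_i(1-\widehat p_i)$. Expanding $G$ and $G'$ at $p_*$ gives
\[
S_n^\pi=\frac{(x_1^2-x_2^2)^2}{4p_*(1-p_*)(x_1^2/\kappa_1+x_2^2/\kappa_2)}+o_P(1)\le\frac{(x_1+x_2)^2}{4p_*(1-p_*)}+o_P(1),
\]
with $0/0=0$. The inequality uses $(x_1-x_2)^2\le x_1^2/\kappa_1+x_2^2/\kappa_2$. Now
\[
x_1+x_2=2\sqrt n(\widehat p-p_*)+(1-n_1/n_2)\sqrt n(\widehat p_1-\widehat p),
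\]
and the second term has conditional mean zero given the data. The binomial and hypergeometric variance formulas yield
\[
E\{(x_1+x_2)^2\}\longrightarrow4\sum_{i=1}^2\kappa_ip_i(1-p_i)+\frac{(\kappa_1-\kappa_2)^2}{\kappa_1\kappa_2}\,p_*(1-p_*).
\]
As $\epsilon\to0$, we have $p_1\to0$, $p_2\to1$ and $p_*\to1/2$, and hence $\kappa_1\to1/2$. The last limit then tends to zero, which proves \eqref{eq:small}. \qed

\end{document}
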